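# Minimax-Optimal Planning with Anchor Features That Represent Only the Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the optimal value function of a discounted Markov decision process is, up to an error $\xi$, a convex interpolation between $K$ anchors, while the transitions are arbitrary. Since the 1990s, the guarantee in this setting has been a policy loss of $O(H^2\xi)$, where $H=1/(1-\gamma)$. For hard state aggregation it was later improved to $O(H\xi)$. We prove that no such improvement is possible for interpolation, and we determine the sample complexity. With $N$ samples from a generative model, the minimax loss is
$$\widetilde\Theta\Big(\min\Big\{H,\ H^2\xi+\sqrt{DH^5/N}\Big\}\Big),$$
where $D$ is the number of anchor state-action pairs. This holds once the horizon and the numbers of actions and anchors are at least logarithmic in $DHN$. Hence exact features require $\widetilde\Theta(DH^5/\epsilon^2)$ samples for an $\epsilon$-optimal policy, although $\widetilde O(DH^3/\epsilon^2)$ suffice for the optimal values. We also show that under hard aggregation the horizon exponent for policy learning returns to three.

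## 1 Introduction

A classical way to solve a large Markov decision process (MDP) is to compute values at a few points and interpolate between them. If the interpolation weights are convex, the approximate Bellman update remains a monotone contraction. If the optimal value function is also within $\xi$ of an interpolant, the resulting policy loses $O(H^2\xi)$, where $H=1/(1-\gamma)$ is the effective horizon (Gordon, 1995; Tsitsiklis and Van Roy, 1996). The sample-based planner of Shariff and Szepesvári (2020) has the same guarantee.

There are reasons to suspect that this guarantee is loose. For hard aggregation, where all weights are zero or one, better algorithms lose only $O(H\xi)$ (Van Roy, 2006; Dong et al., 2019). Moreover, Yang and Wang (2019) showed that convex "anchor" structure yields the tabular sample complexity $\widetilde O(KH^3/\epsilon^2)$, provided that the anchors interpolate the whole transition kernel. Let us keep the anchors and assume only that they interpolate the optimal value. Two questions arise.

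**Q1:** Can an algorithm with polynomially many samples improve on the loss $H^2\xi$?

**Q2:** When $\xi=0$, how many samples are necessary and sufficient for an $\epsilon$-optimal policy?

The answer to **Q1** is no, up to logarithms. Every algorithm with $N$ samples loses $\Omega(\min\{H,H^2\xi/\log^2(HN)\})$ on some instance (Theorem 2). We also determine the exponential cost of any smaller factor (Theorem 6 and Remark 6).

The answer to **Q2** is $\widetilde\Theta(KH^5/\epsilon^2)$ for state-action anchors, and $\widetilde\Theta(KAH^5/\epsilon^2)$ for state anchors with $A$ actions (Theorems 1 and 3). The lower bound allows adaptive sampling anywhere, even during the run. For hard aggregation we give an algorithm that needs only $\widetilde O(K^2H^3/\epsilon^2)$ samples (Theorem 5). The table compares the models for state-action features and $\epsilon\le1$.

| What the anchors represent | Samples for exact features | Factor multiplying $\xi$ |
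|---|---|---|
| Transitions (Yang and Wang, 2019) | $\widetilde\Theta(KH^3/\epsilon^2)$ | – |
| $Q^*$, by hard aggregation | $\widetilde O(K^2H^3/\epsilon^2)$ | $O(H)$ |
| $Q^*$, by convex interpolation | $\widetilde\Theta(KH^5/\epsilon^2)$ | $\widetilde\Theta(H^2)$ |

Our proofs build on the anchor idea of Yang and Wang (2019): convex weights preserve both monotonicity and the law of total variance. The upper bounds use these two properties without a transition model. The lower bounds use anchors in the opposite direction. A transition into a known mixture of anchors has an exactly interpolated value, yet observing it reveals nothing.

To our knowledge, these are the first matching bounds for this model. Section 6 discusses earlier work, and the appendices contain the proofs.

## 2 Markov Decision Process, Anchors, Value Models

### 2.1 Preliminaries

An MDP $M=(\mathcal S,\mathcal A,P,r,\gamma)$ has finitely many states, $A\ge2$ actions, and rewards in $[0,1]$. We assume $H=1/(1-\gamma)\ge2$. For a pair $z=(s,a)$, write $P_zV=\sum_{s'}P(s'|z)V(s')$. The Bellman operator is $\mathcal T$, and the optimal value functions are $v^*$ and $Q^*$. All norms are sup norms. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides polylogarithmic factors.

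An *agent* knows $\mathcal S,\mathcal A,r,\gamma$, the initial state $s_0$, and the features and error bound defined below. It may draw at most $N$ samples $s'\sim P(\cdot|z)$, at adaptively chosen pairs $z$, before or during its run. It observes its own trajectory for free. Its *loss* is
$$
v^*(s_0)-\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)=\mathbb E\sum_{t\ge0}\gamma^t\big[v^*(s_t)-Q^*(s_t,a_t)\big]. \tag{1}
$$
The identity follows by telescoping. The expectation includes the randomness of the samples.

### 2.2 Anchored Value Model

**Definition 1 (Anchored Value Model).** In a model of *type Q*, let $\mathcal X=\mathcal S\times\mathcal A$ and $f^*=Q^*$. In a model of *type V*, let $\mathcal X=\mathcal S$ and $f^*=v^*$. Each $x\in\mathcal X$ has a known probability vector $\phi(x)\in\mathbb R^K$. There are known anchors $x_1,\dots,x_K$ with $\phi(x_k)=e_k$, and
$$\min_{\theta\in\mathbb R^K}\|f^*-\phi^\top\theta\|\le\xi .$$
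The model is *hard* if every $\phi(x)$ is a standard basis vector.

The *anchor pairs* $z_1,\dots,z_D$ are the anchors themselves in type Q, so that $D=K$. In type V they are all pairs $(x_k,a)$, so that $D=KA$.

**Remark 1 (General features).** If arbitrary linear features lie in the convex hull of the features of $K$ points, the convex weights can serve as $\phi$. Thus type V is the core-state setting of Shariff and Szepesvári (2020).

### 2.3 Relation to the Linear Transition Model

Yang and Wang (2019) assume $P(\cdot|z)=\sum_k\phi_k(z)P(\cdot|z_k)$. If the rewards are interpolated as well, this gives a type-Q model with $\xi=0$ in which the Q-function of every policy is interpolated. Definition 1 constrains only one function. Two pairs with equal features may have unrelated transitions and rewards.

## 3 Information-Theoretic Limits

Both theorems in this section hold for either type. The first concerns exact features.

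**Theorem 1 (Sample Lower Bound).** *Let $p=\lceil\log_2(DH^2)\rceil$. Suppose that $A\ge p$, $K\ge8p$, $H\ge48p$ and $0<\epsilon\le H/400$. For an absolute constant $c_0>0$, every agent with*
$$N\le c_0\,\frac{DH^5}{p^3\epsilon^2}$$
*has loss greater than $\epsilon$ on some anchored value model with $\xi=0$.*

The second concerns approximate features.

**Theorem 2 (Approximation Lower Bound).** *Let $p$ be an integer with $\log_2H\le p\le\min\{A,K/4,H/48\}$, and let $0<\xi\le1/4$. Every agent with $N\le2^p$ has loss at least*
$$\frac1{500}\min\Big\{H,\ \frac{H^2\xi}{p^2}\Big\}$$
*on some anchored value model with error $\xi$.*

*Proof sketch.* The anchor values store a secret $w\in\{0,1\}^p$, using a value difference $\Delta$ for each bit. Sampling noise can conceal a difference $\Delta\approx\sqrt{DH^3/N}$. Approximation error can conceal $\Delta\approx H\xi/p$.

We turn this uncertainty about values into a loss that recurs at every step. The agent walks on the cube $\{0,1\}^p$ and earns a small hidden bonus at $w$. Without discounting, the optimal value would be affine in the Hamming distance to $w$, and hence affine in the anchor values. Discounting destroys this property. We restore it exactly by sending the process to a known mixture of anchors with probability $\Theta(1/H)$ per step.

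These exits are rare and reveal nothing about $w$. An agent that has not found $w$ therefore stays in the cube for $\Omega(H)$ steps and moves away from $w$ in a constant fraction of them. Each such move costs $\Theta(\Delta/p)$. Appendix A gives the details. ∎

**Remark 2 (Online planners).** The proofs count only samples drawn before or during the first $H/12$ steps. They therefore apply, with $N=nH$, to planners that draw $n$ fresh samples for each action.

## 4 A Minimax-Optimal Anchor Method

### 4.1 Algorithm

For $\theta\in\mathbb R^D$, indexed by anchor pairs, define
$$
V_\theta(s)=\max_a\phi(s,a)^\top\theta\quad\text{(type Q)},\qquad
V_\theta(s)=\sum_k\phi_k(s)\max_a\theta_{(x_k,a)}\quad\text{(type V)}.
$$
In both cases
$$V_\theta(s)=\max_{\psi\in\Lambda(s)}\psi^\top\theta \tag{2}$$
for a finite set $\Lambda(s)$ of probability vectors.

> **Algorithm 1: Anchor Value Iteration.** Input: $\zeta\in(0,1]$ and $\delta\in(0,1)$.
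> 1. Draw $n=1+\lceil128H^3\zeta^{-2}\log(4D/\delta)\rceil$ samples at each $z_k$. Let $\widehat P_k$ be their empirical distribution.
> 2. Start from $\theta=0$. Repeat $\lceil H\log(2H/\zeta)\rceil$ times: set $\theta_k\gets r(z_k)+\gamma\widehat P_kV_\theta$ for all $k$ simultaneously.
> 3. Output $\theta$.

In type Q, the agent then follows the greedy policy of $\phi^\top\theta$.

In type V, it uses one step of lookahead. During each of the first $\lceil H\log(1/\zeta)\rceil$ steps, it samples every action $\lceil H^2\zeta^{-2}\log(2A)\rceil$ times and maximizes the empirical estimate of $r(s,a)+\gamma P_{s,a}V_\theta$. Afterwards it acts arbitrarily.

### 4.2 Error Bound and Minimax Rate

**Theorem 3 (Guarantee for Algorithm 1).** *Consider an anchored value model of either type.*

*(a) With probability at least $1-\delta$, the output satisfies $\|V_\theta-v^*\|\le2H\xi+\zeta$.*

*(b) Let $\epsilon\in(0,H]$ and $\zeta=\delta=\epsilon/(8H)$. The agent uses $O(DH^5\epsilon^{-2}\log^2(4DH/\epsilon))$ samples, and its loss from any initial state is at most $4H^2\xi+\epsilon$.*

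**Corollary 4 (Minimax Loss).** *Suppose that $\min\{A,K,H\}\ge C\log(DHN)$ for a sufficiently large absolute constant $C$. Over anchored value models of either type, the smallest worst-case loss attainable with $N$ samples is*
$$\widetilde\Theta\Big(\min\Big\{H,\ H^2\xi+\sqrt{DH^5/N}\Big\}\Big).$$

The upper bound is Theorem 3(b), together with the trivial bound $H$. For the lower bound, use Theorem 1 with the largest admissible $\epsilon$, and Theorem 2 with $p=\lceil\log_2(HN)\rceil$ and error $\min\{\xi,1/4\}$.

**Remark 3 (Values versus policies).** With exact features and $\epsilon\le1$, part (a) estimates $v^*$ to accuracy $\epsilon$ from $\widetilde O(DH^3/\epsilon^2)$ samples. In tabular and linear transition models, an $\epsilon$-optimal policy is available at that same cost. Here it costs about $H^2$ times more, so the elementary conversion from value error to policy error is optimal.

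## 5 Removing the Extra Horizon Factor

There are two ways around the lower bounds: restricting to hard weights, or drawing exponentially many samples.

### 5.1 Hard Aggregation and Monotonicity

Consider a hard type-Q model. Along a trajectory from $s_0$, let $r_t$ be the reward and let $k_t$ be the index with $\phi(s_t,a_t)=e_{k_t}$. For a target value $b$ and a rollout length $T$, define
$$
\begin{aligned}
d_t(\theta)&=\theta_{k_t}-r_t-\gamma V_\theta(s_{t+1})+(1-\gamma)\big(b-V_\theta(s_0)\big),\\
\ell_k(\theta)&=\sum_{t<T}\gamma^t\,\mathbf 1\{k_t=k\}\,d_t(\theta).
\end{aligned}\tag{3}
$$
These residuals do not change when a constant is added to $\theta$. If $k$ maximizes $w_j-\theta_j$ over $j$, then a shift of $\theta$ dominates $w$ and equals it in coordinate $k$. Monotonicity of $V_\theta$ therefore gives
$$k\in\arg\max_j(w_j-\theta_j)\quad\Longrightarrow\quad\ell_k(\theta)\le\ell_k(w). \tag{4}$$
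A large residual in cell $k$ is thus evidence against all such candidates $w$. The algorithm chooses $\theta$ so that every cell tests an equal share of the candidates.

> **Algorithm 2: Balanced Residual Weighting.** Input: $\epsilon\in(0,H]$.
> 1. Run Algorithm 1 with $\zeta=\min\{\epsilon,1\}$ and $\delta=\epsilon/(2H)$. Call its output $\tilde\theta$, and set $b=V_{\tilde\theta}(s_0)-9\epsilon$.
> 2. Let $\mu$ be uniform on $\mathcal W=\{w\in(\epsilon/H)\mathbb Z^K:\|w-\tilde\theta\|\le4\epsilon\}$. Set
> $$T=\lceil H\log(36H/\epsilon)\rceil,\qquad\lambda=\frac{\epsilon}{5000H^2(1+\epsilon)^2},\qquad J=\Big\lceil\frac{K^2\log(8H+1)}{\lambda\epsilon}\Big\rceil .$$
> 3. Repeat $J$ times:
>    - Find $\theta\in\mathbb R^K$ and distributions $q(\cdot|w)$, supported on $\arg\max_j(w_j-\theta_j)$, such that $\sum_w\mu(w)q(k|w)=1/K$ for every $k$.
>    - Simulate the greedy policy of $\phi^\top\theta$ for $T$ steps from $s_0$.
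>    - Multiply each $\mu(w)$ by $\sum_kq(k|w)e^{-\lambda\ell_k(\theta)}$, and normalize.
> 4. Follow one of the $J$ greedy policies, chosen uniformly at random.

**Theorem 5 (Hard Aggregation).** *In a hard type-Q model with $H\xi\le\epsilon\le H$, Algorithm 2 is well defined, uses $\widetilde O(K^2H^3/\min\{\epsilon,1\}^2)$ samples, and has loss at most $16\epsilon$.*

**Remark 4 (Hard versus soft weights).** Take $K$ and $A$ to be large multiples of $\log H$, with $\xi=0$ and $\epsilon\le1$. Hard weights then allow $\widetilde O(H^3/\epsilon^2)$ samples, which is the tabular horizon dependence (Azar et al., 2013). General convex weights require $\widetilde\Omega(H^5/\epsilon^2)$.

**Remark 5 (Computation).** Algorithm 1 runs in polynomial time. Algorithm 2, as stated, takes time exponential in $K$.

### 5.2 Trading Samples for Approximation Error

Standard lookahead and enumeration arguments show that the dependence on $p$ in Theorem 2 has the right form.

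**Theorem 6 (Lookahead and Enumeration).** *Consider either type, and let $\epsilon\in(0,1]$.*

*(a) For every integer $1\le h\le H$, loss $16H^2\xi/h^2+\epsilon$ is attainable with $(DAH/\epsilon)^{O(h)}$ samples.*

*(b) Loss $4H\xi+\epsilon$ is attainable with $(AH/\epsilon)^{O(K)}$ samples.*

**Remark 6 (The cost of a given factor).** Suppose we want loss $\Gamma\xi$, where $8H\le\Gamma\le H^2$ and $0<\Gamma\xi<H/500$. Put
$$p=\Big\lfloor\min\Big\{\frac K4,\ \frac H{48\sqrt\Gamma}\Big\}\Big\rfloor,$$
and assume $\log_2H\le p\le A$. By Theorem 2, more than $2^p$ samples are necessary. By Theorem 6, with $\epsilon=\xi$ and $h=\lceil6H/\sqrt\Gamma\rceil$, $(DAH/\xi)^{O(p)}$ samples suffice. In this regime, matching the factor $O(H)$ of hard aggregation costs $\exp(\widetilde\Theta(\min\{K,\sqrt H\}))$ samples.

## 6 Related Literature

The stability of convex interpolation and the $H^2\xi$ term in Theorem 3 are due to Gordon (1995) and Tsitsiklis and Van Roy (1996). Li and Bertsekas (2025) extend the value-error bound to more general aggregation schemes. The closest sample-based works are Zanette et al. (2019) and Shariff and Szepesvári (2020). They give polynomial algorithms under the anchor condition, without matching lower bounds.

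For hard aggregation, examples with quadratic loss were known for particular algorithms. Van Roy (2006) and Dong et al. (2019) showed that other algorithms avoid it. Russo (2020) proved a similar result for policy gradient under an assumption on all aggregated policies, and noted that the proof relies on hard aggregation. Theorem 2 differs from those examples in applying to all algorithms. Dong et al. (2019) study the episodic setting, where their regret bound is a factor $H$ above their lower bound. Theorem 5 concerns the discounted setting. It reaches the tabular horizon exponent at the price of an extra factor $K$.

Under linear transitions, the $H^3$ rate was obtained with anchors by Yang and Wang (2019), for plug-in solvers by Cui and Yang (2020) and Wang et al. (2021), and without anchors by Kitamura et al. (2023). Theorem 3(a) combines the Jensen argument of Yang and Wang with the plug-in analysis of Azar et al. (2013). When every policy has an approximately linear Q-function, Weisz et al. (2022b) obtain an approximation factor linear in $H$.

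Without anchors, linear optimal values can require exponentially many samples (Weisz et al., 2021, 2022a). A hidden target on a hypercube appears in Weisz et al. (2022a) and Kane et al. (2022), and a tree with a hidden leaf appears in Du et al. (2020). We borrow both devices. Our additions are the exits through anchors and the two anchor memories, which give sharp bounds inside a class that is polynomially learnable.

The point chosen by Algorithm 2 is a max-plus analogue of a centerpoint. Chen et al. (2024) use related balanced points to find fixed points of contractions. Testing candidates by on-policy Bellman residuals follows Jiang et al. (2017). Theorem 6(a) combines sparse sampling (Kearns et al., 2002) with the known error reduction from multistep lookahead (see Efroni et al., 2020).

## 7 Remarks

When anchors represent only the optimal value, interpolated value iteration followed by greedy control is minimax optimal up to logarithms, in both its statistical error and its approximation error. Two questions remain. Our lower bounds use logarithmically many actions, so they do not determine the rate for a constant number of actions. For hard aggregation, we do not know whether the factor $K^2$ in Theorem 5 can be reduced to $K$.

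## Appendix A: Proofs of Theorems 1 and 2

### A.1 Hidden Bonuses

A *skeleton* is a finite state set $\mathcal Y$ with a known kernel $P^0$. Given a *bonus* $u:\mathcal Y\times\mathcal A\to[0,1/4]$, define an MDP $M[u]$ by adding two absorbing states, $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. From $z\in\mathcal Y\times\mathcal A$, the process

- follows $P^0_z$ with probability $\gamma$;
- moves to $\top$ with probability $(1-\gamma)(\frac12+u(z))$;
- moves to $\bot$ otherwise.

Put $\rho=\gamma^2$ and $L=1/(1-\rho)$. Then $L\ge H/2$ and $\gamma L\le H/2$. On the skeleton, the Bellman equation is $Q^*(z)=\gamma(\frac12+u(z))+\rho P^0_zv^*$. Hence
$$Q^*=\gamma(L/2+W),\qquad v^*=\gamma(L/2+U),$$
where $(U,W)$ is the unique solution of
$$W(z)=u(z)+\rho P^0_zU,\qquad U(s)=\max_aW(s,a). \tag{5}$$

The KL divergence of one transition at $z$ in $M[0]$, relative to the same transition in $M[u]$, is
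$$-\frac1{2H}\log\big(1-4u(z)^2\big)\le\frac{3u(z)^2}{H}. \tag{6}$$

Throughout this appendix, $A\ge p$ and $2^p\ge H\ge48p$, as in both theorems. In particular,
$$\rho^p\ge\frac{23}{24},\qquad\alpha:=\frac{\rho}{1+\rho}\in\Big[\frac{23}{48},\frac12\Big].$$

The states $\top$ and $\bot$ are anchors. In type Q, identical copies of an action share their features, so a state whose actions are all identical needs only one anchor. We add unreachable copies of $\bot$ if needed to have exactly $K$ anchors.

### A.2 The Cube

The *secret* consists of a uniform $w\in\{0,1\}^p$, possibly together with further independent randomness. Only the bonus will depend on it.

A *memory* is a part of the skeleton that is closed under $P^0$. It contains $2p$ *ports* $y_{i,b}$, for $i\in[p]$ and $b\in\{0,1\}$, at which all actions are identical. We require two properties.

- **(M1)** $U(y_{i,b})=\Delta\,\mathbf 1\{b=w_i\}$, where $\Delta>0$ does not depend on the secret.
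- **(M2)** The ports are anchors. The features on the memory do not depend on the secret, and they interpolate $f^*$ from its true anchor values with error at most $\xi$.

Set $\eta=\alpha\Delta/p$, and assume $\eta\le1/8$. Add the states $x\in\{0,1\}^p$ to the skeleton, and let $s_0$ be the all-zero vertex. Write $x^i$ for $x$ with bit $i$ flipped.

Under $P^0$, action $i\le p$ at $x$ leads to $x^i$ with probability $\rho$. Otherwise it leads to the port $y_{j,(x^i)_j}$, with $j$ uniform in $[p]$. The remaining actions are copies of action $p$. With $\beta=\rho^2$, the bonus on the cube is
$$
u(x,i)=2\eta\,\mathbf 1\{x=w\}\quad\text{(type V)},\qquad
u(x,i)=2\beta\eta\,\mathbf 1\{x^i=w\}\quad\text{(type Q)}.
$$

**Lemma 7 (Exact Interpolation).** *There are features on the cube, independent of the secret, that interpolate $f^*$ exactly from its values at the ports, $\top$ and $\bot$. At any $x\ne w$, an action $i$ that increases the Hamming distance to $w$ satisfies $v^*(x)-Q^*(x,i)=2\gamma\eta$.*

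*Proof.* Let $g(x)=\eta\,|\{j:x_j=w_j\}|$. By (M1),
$$\frac1p\sum_jU(y_{j,x_j})=\frac{g(x)}\alpha .$$
Since $\rho(1-\rho)/\alpha=1-\beta$, equation (5) becomes
$$W(x,i)=u(x,i)+\beta U(x^i)+(1-\beta)g(x^i).$$
Let $c=\eta/(1-\beta)$, so that $\beta c+\eta=c$. The maximum of $g(x^i)$ over $i$ is $g(x)+\eta$ when $x\ne w$, and $g(w)-\eta$ when $x=w$. Substitution shows that the solution is
$$
\begin{aligned}
\text{type V:}\quad&U(x)=c+g(x),&&W(x,i)=\beta c+g(x^i)+2\eta\mathbf 1\{x=w\};\\
\text{type Q:}\quad&U(x)=c+g(x)-2\eta\mathbf 1\{x=w\},&&W(x,i)=\beta c+g(x^i).
\end{aligned}
$$
For a move away from $w$ at $x\ne w$, both cases give $U(x)-W(x,i)=2\eta$. This proves the second claim.

For the first claim, set $(x',c')=(x,c)$ in type V and $(x',c')=(x^i,\beta c)$ in type Q. The value to be represented is
$$\gamma\big(L/2+c'+g(x')\big)=\frac\alpha p\sum_jv^*(y_{j,x'_j})+C_0,\qquad C_0=\gamma\big((1-\alpha)L/2+c'\big).$$
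Since $c'\le\eta L\le L/8$, we have
$$0\le C_0\le H/4+H/16\le(1-\alpha)H.$$
Give weight $\alpha/p$ to each of these $p$ ports, weight $C_0/H$ to $\top$, and the remaining weight to $\bot$. These weights are nonnegative and do not depend on the secret. ∎

By (M2) and Lemma 7, every secret gives an anchored value model with error $\xi$. All these models present the same input to the agent.

**Lemma 8 (Recurring Loss).** *Let $T=\lfloor H/12\rfloor$ and $\bar u=\max_z\mathbb E[u(z)^2]$, with the expectation over the secret. If $(N+T)\bar u\le H/96$, then every agent has loss greater than $\eta H/50$ for some secret.*

*Proof.* Consider the transcript consisting of the agent's random seed, its samples up to time $T$, and its first $T$ real transitions. Let $\mathbb P_u$ be its law in $M[u]$. The MDP $M[0]$ serves only as a reference, with the same features and the same cap $N$ on samples.

Let $n_z$ count the observed transitions from $z$, so that $\sum_zn_z\le N+T$. The chain rule and (6) give
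$$\mathbb E\,\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac3H\sum_z\mathbb E_0[n_z]\,\mathbb E[u(z)^2]\le\frac1{32}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Let $E_w$ be the event that $s_0,\dots,s_T$ all lie in the cube and differ from $w$. Under $\mathbb P_0$, the trajectory stays in the cube with probability $\gamma^{3T}\ge3/4$. It is independent of $w$, so it visits $w$ with average probability at most $(T+1)2^{-p}\le1/8$. Therefore
$$\mathbb E\,\mathbb P_u(E_w)\ge\frac34-\frac18-\frac18=\frac12.$$

On $E_w$, the moves toward $w$ outnumber the moves away from it by at most $p$. Since $T\ge4p$ and $T\ge H/15$, at least $(T-p)/2\ge H/40$ moves go away from $w$. By Lemma 7, each contributes at least $2\gamma^T\eta\ge\frac{11}6\eta$ to the sum in (1). All other terms of that sum are nonnegative. The average loss is thus at least
$$\frac12\cdot\frac H{40}\cdot\frac{11}6\eta>\frac{\eta H}{50}.\qquad∎$$

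### A.3 Proof of Theorem 1

Let $d$ be the largest integer with $8p2^d\le K$. Then $0\le d\le p-1$.

**The memory.** Under $P^0$, each port leads to the root of its own binary tree of depth $d$. At internal nodes, action 1 goes left and all other actions go right. At leaves, every action is a self-loop.

An *arm* is a leaf in type Q, and a leaf-action pair in type V. Each tree has $m$ arms, where $D/(16p)\le m\le D$. The secret is $(w,j)$, with $j$ uniform in $[m]$. For each $i$, arm $j$ in the tree of $y_{i,w_i}$ has bonus $\kappa$. All other bonuses in the memory are zero. Then (M1) holds with
$$\Delta=\rho^{d+1}L\kappa .$$

Make every memory state (type V), or every memory pair up to copies (type Q), an anchor. Including $\top$ and $\bot$, this uses at most $6p2^d+2\le K$ anchors. Thus (M2) holds with $\xi=0$.

**The parameters.** Choose $\kappa$ so that $\eta=50\epsilon/H$, which is at most $1/8$. Then
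$$\kappa=\frac{\eta p}{\alpha\rho^{d+1}L}\le\frac{5\eta p}H\le\frac14 .$$
A fixed cube pair has a nonzero bonus with probability $2^{-p}$. A fixed memory pair has one with probability at most $1/m$. Since $2^p\ge mH^2$,
$$
\bar u\le\max\Big\{\frac{4\eta^2}{2^p},\frac{\kappa^2}m\Big\}\le\frac{25\eta^2p^2}{mH^2}\le\frac{10^6p^3\epsilon^2}{DH^4}.
$$
The middle bound gives $T\bar u\le H/192$, because $\eta\le1/8$ and $p\le H/48$. The last bound gives $N\bar u\le H/192$ if $c_0=5\cdot10^{-9}$. Lemma 8 now yields a loss greater than $\eta H/50=\epsilon$. ∎

### A.4 Proof of Theorem 2

**The memory.** Each port has its own component, whose other states are the binary strings of length less than $p$. Under $P^0$, the port leads to the empty string. Action 1 appends a 0, and the other actions append a 1. An action that completes a string of length $p$ returns to the port.

The secret is $w$ alone. In the component of each $y_{i,w_i}$, completing the string $w$ earns a bonus $\kappa\le\xi$. All other bonuses in the memory are zero. One cycle takes $p+1$ steps, so (M1) holds with
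$$\Delta=\frac{\rho^p\kappa}{1-\rho^{p+1}}\ge\frac{23}{24}\cdot\frac{H\kappa}{4p}.$$
Consequently $\eta\ge H\kappa/(10p^2)$.

Give every state or pair in a component the feature vector of its port. In total this uses $2p+2\le K$ anchors. In a component without a bonus, $U=W=0$. In a component with a bonus, at a string of length $j$,
$$W=\rho^{p-j}\Delta+\rho^{p-1-j}\kappa\,\mathbf 1\{\text{the extended string is a prefix of }w\}.$$
Since $(1-\rho^p)\Delta\le\kappa$, all values of $W$ and $U$ in this component are within $\kappa$ of $\Delta$. The interpolation error is at most $\gamma\kappa\le\xi$, which proves (M2).

**The parameters.** Take the largest $\kappa\le\xi$ for which $\eta\le1/8$. Then
$$\eta\ge\min\Big\{\frac18,\ \frac{H\xi}{10p^2}\Big\}.$$
Each pair has a nonzero bonus for at most one $w$, so $\bar u\le2^{-p}/16$. Since $N,T\le2^p$, we get $(N+T)\bar u\le1/8\le H/96$. Lemma 8 gives a loss greater than $\eta H/50$, which proves the theorem. ∎

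## Appendix B: Proof of Theorem 3

### B.1 Approximation Error

Let $\theta^*_k=Q^*(z_k)$. A minimizer in Definition 1 is within $\xi$ of the true anchor values, so interpolating the true anchor values has error at most $2\xi$. Hence
$$\|V_{\theta^*}-v^*\|\le2\xi,\qquad\text{and in type Q also}\quad\|\phi^\top\theta^*-Q^*\|\le2\xi. \tag{7}$$

Define $(F\theta)_k=r(z_k)+\gamma P_{z_k}V_\theta$, and define $\widehat F$ in the same way from $\widehat P_k$. By (2), both maps are $\gamma$-contractions of $[0,H]^D$. Call their fixed points $\bar\theta$ and $\hat\theta$. By (7), $\|F\theta^*-\theta^*\|\le2\gamma\xi$, and therefore
$$\|\bar\theta-\theta^*\|\le2\gamma H\xi .$$

### B.2 Total Variance at the Anchors

Let $\psi_\theta(s)$ attain the maximum in (2). Let $B_\theta$ be the stochastic $D\times D$ matrix whose $k$th row is the mean of $\psi_\theta(s)^\top$ under $\widehat P_k$. Let $\sigma_\theta(k)$ be the standard deviation of $V_\theta$ under $\widehat P_k$. Squares and inequalities of vectors are entrywise.

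**Lemma 9.** *If $\theta\in[0,H]^D$ and $b:=\theta-\gamma B_\theta\theta\le2$, then $\gamma(I-\gamma B_\theta)^{-1}\sigma_\theta\le2H^{3/2}$.*

*Proof.* Drop the subscripts on $B$ and $\sigma$. Jensen's inequality gives $V_\theta(s)^2\le\psi_\theta(s)^\top\theta^2$, so $\sigma^2\le B\theta^2-(B\theta)^2$. Thus
$$\gamma^2\sigma^2\le\gamma B\theta^2-(\theta-b)^2\le-(I-\gamma B)\theta^2+4H.$$
It follows that $(I-\gamma B)^{-1}\gamma^2\sigma^2\le4H^2$. The matrix $H^{-1}(I-\gamma B)^{-1}$ is stochastic, so a second application of Jensen's inequality gives the claim. ∎

### B.3 Proof of Part (a)

We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). Take $n\ge2$ i.i.d. variables in $[0,H]$ whose empirical distribution has standard deviation $\hat\sigma$. With probability at least $1-4e^{-\iota}$, their empirical mean differs from the true mean by at most
$$\hat\sigma\sqrt{\frac{2\iota}{n-1}}+\frac{7H\iota}{3(n-1)}.$$

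Set $\iota=\log(4D/\delta)$ and $\nu=\sqrt{2\iota/(n-1)}$, so that $\nu\le\zeta/(8H^{3/2})$. The function $V_{\bar\theta}$ does not depend on the samples. With probability at least $1-\delta$, the vector $e=\widehat F\bar\theta-\bar\theta$ therefore satisfies
$$|e|\le\nu\gamma\sigma_{\bar\theta}+\tfrac76\nu^2H\le1. \tag{8}$$

Let $x=\hat\theta-\bar\theta$, so that $x=\widehat F\hat\theta-\widehat F\bar\theta+e$. By (2),
$$\gamma B_{\bar\theta}x\le\widehat F\hat\theta-\widehat F\bar\theta\le\gamma B_{\hat\theta}x.$$
Hence
$$(I-\gamma B_{\bar\theta})^{-1}e\le x\le(I-\gamma B_{\hat\theta})^{-1}e.$$

Lemma 9 applies to $\hat\theta$ with $b_k=r(z_k)$, and to $\bar\theta$ with $b_k=r(z_k)-e_k$. The triangle inequality for standard deviations gives $\sigma_{\bar\theta}\le\sigma_{\hat\theta}+\|x\|$. Combining these facts with (8),
$$\|x\|\le2\nu H^{3/2}+\nu H\|x\|+\tfrac76\nu^2H^2.$$
Since $\nu H\le1/8$, we obtain $\|x\|\le4\nu H^{3/2}\le\zeta/2$.

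The iterations in Step 2 bring $\theta$ within $\zeta/2$ of $\hat\theta$. Thus
$$\|\theta-\theta^*\|\le2\gamma H\xi+\zeta. \tag{9}$$
Together with (7) and the identity $\gamma H+1=H$, this proves part (a). In type Q it also gives $\|\phi^\top\theta-Q^*\|\le2H\xi+\zeta$.

### B.4 Proof of Part (b)

Failure of (9) contributes at most $\delta H$ to the loss. Suppose that (9) holds.

In type Q, every greedy action has gap $v^*(s)-Q^*(s,a)\le4H\xi+2\zeta$.

In type V, Hoeffding's lemma and the sub-Gaussian maximal inequality bound the expected largest sampling error among the $A$ lookahead estimates by $\zeta$. The expected gap at each lookahead step is therefore at most $4H\xi+4\zeta$. Lookahead ends at a time $t$ with $\gamma^t\le\zeta$, so all later steps together contribute at most $H\zeta$.

By (1), the loss in either case is at most $4H^2\xi+6H\zeta\le4H^2\xi+\epsilon$. The anchors use $Dn$ samples. Lookahead in type V uses $O(AH^3\zeta^{-2}\log(2A)\log(1/\zeta))$ more, and $A\le D$ in that type. This gives the stated count. ∎

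## Appendix C: Proof of Theorem 5

**A balanced point exists.** The function
$$\theta\mapsto\sum_w\mu(w)\max_j(w_j-\theta_j)+\frac1K\sum_j\theta_j$$
is convex and piecewise linear. It is bounded below, because a maximum is at least an average, so it attains its minimum. Its subgradients are the vectors $K^{-1}\mathbf 1-\sum_w\mu(w)q(\cdot|w)$, where each $q(\cdot|w)$ is a distribution on $\arg\max_j(w_j-\theta_j)$. A zero subgradient at a minimizer supplies what Step 3 requires.

**A good candidate exists.** Failure of (9) in Step 1 costs at most $\epsilon$. Condition on its success, and write $\tau=\epsilon/H\ge\xi$. Then $\|\tilde\theta-\theta^*\|\le3\epsilon$ and
$$v^*(s_0)-12\epsilon\le b\le v^*(s_0)-6\epsilon.$$
Rounding $\theta^*$ to the grid gives $w^*\in\mathcal W$ with $\|\phi^\top w^*-Q^*\|\le3\tau$. Also, $|\mathcal W|\le(8H+1)^K$.

Fix one round, and take expectations conditional on everything before its rollout. By the Bellman equation, the conditional mean of $d_t(w^*)$, given the trajectory up to $(s_t,a_t)$, is at most
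$$6\tau+\frac{b-v^*(s_0)}H\le0.$$
Thus $\mathbb E\ell_k(w^*)\le0$ for every $k$. Writing $\ell_k=\ell_k(\theta)$, implication (4) gives
$$\sum_kq(k|w^*)\,\mathbb E\ell_k\le0. \tag{10}$$

**The balanced point is close to $w^*$.** For each $k$, some $w\in\mathcal W$ has $q(k|w)>0$. For this $w$, we have $\theta_k-\theta_j\le w_k-w_j$ for all $j$. Since $\|w-w^*\|\le8\epsilon$, any two coordinates of $\theta-w^*$ differ by at most $16\epsilon$.

Adding a constant to $\theta$ changes neither the policy nor the update. We may therefore assume $\|\theta-w^*\|\le8\epsilon$, which gives
$$\|\phi^\top\theta-Q^*\|\le11\epsilon.$$

**First moment.** The rollout policy $\pi$ is greedy, so $\theta_{k_t}=V_\theta(s_t)$. With $G=\sum_{t<T}\gamma^tr_t$, the residuals in (3) telescope:
$$\sum_k\ell_k=b-G+\gamma^T\big(V_\theta(s_0)-V_\theta(s_T)-b\big).$$
The last term is at most $36H\gamma^T\le\epsilon$ in absolute value. Therefore
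$$\mathbb E\sum_k\ell_k\ge b-v^\pi(s_0)-\epsilon,\qquad\Big|\sum_k\ell_k\Big|\le14H. \tag{11}$$

**Second moment.** Write $d_t(\theta)=m_t+e_t$, where
$$m_t=\gamma\big(P_{s_t,a_t}v^*-v^*(s_{t+1})\big)$$
is a martingale difference. We have $|m_t|\le H$ and $|e_t|\le22\epsilon+12\tau\le34\epsilon$. It follows that $|\ell_k|\le35H^2$, and so $\lambda|\ell_k|\le1$.

By (11), $|\sum_{t<T}\gamma^tm_t|\le34H(1+\epsilon)$. Orthogonality of martingale differences gives
$$\sum_k\mathbb E\Big(\sum_{t<T}\gamma^t\mathbf 1\{k_t=k\}m_t\Big)^2=\mathbb E\sum_{t<T}\gamma^{2t}m_t^2=\mathbb E\Big(\sum_{t<T}\gamma^tm_t\Big)^2.$$
Since also $\sum_t\gamma^t|e_t|\le34H\epsilon$, we conclude that
$$\mathbb E\sum_k\ell_k^2\le4\cdot34^2H^2(1+\epsilon)^2\le\frac\epsilon\lambda. \tag{12}$$

**Potential.** Because $q$ is balanced, the normalizing constant of the update is $Z=K^{-1}\sum_ke^{-\lambda\ell_k}$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,
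$$\log Z\le-\frac\lambda K\sum_k\ell_k+\frac{\lambda^2}K\sum_k\ell_k^2.$$
Let $\mu'$ be the updated distribution. Jensen's inequality and (10)–(12) yield
$$\mathbb E\log\frac{\mu'(w^*)}{\mu(w^*)}\ge-\mathbb E\log Z\ge\frac\lambda K\big(b-v^\pi(s_0)-2\epsilon\big).$$

Over all $J$ rounds, $\log\mu(w^*)$ increases by at most $K\log(8H+1)$. The expected average value of the $J$ policies is therefore at least
$$b-3\epsilon\ge v^*(s_0)-15\epsilon.$$
Including failure of Step 1, the loss is at most $16\epsilon$. The algorithm uses $Kn+JT=\widetilde O(K^2H^3/\min\{\epsilon,1\}^2)$ samples. ∎

## Appendix D: Proof of Theorem 6

Let $\zeta=c\epsilon/H^2$ for a sufficiently small absolute constant $c$.

**Part (a).** We use sparse sampling (Kearns et al., 2002) in the following form. Given a known $V:\mathcal S\to[0,H]$, a pair $z$ and $1\le j\le h$, one can estimate $r(z)+\gamma P_z\mathcal T^{j-1}V$ to accuracy $\zeta$, with probability $1-\delta$, from $(AH/(\zeta\delta))^{O(h)}$ samples. The estimate lies in $[0,H]$.

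To see this, expand a tree with $n_0$ samples per pair and terminal values $V$. It has at most $h(An_0)^h$ pair nodes. At each of them, apply Hoeffding's inequality with accuracy $\zeta/h$ to the appropriate fixed function $\mathcal T^iV$. A union bound succeeds with $n_0$ polynomial in $AH/(\zeta\delta)$, and the errors add over at most $h$ levels.

Define
$$(F_h\theta)_k=r(z_k)+\gamma P_{z_k}\mathcal T^{h-1}V_\theta,\qquad G=\frac1{1-\gamma^h}\le\min\Big\{H,\frac{2H}h\Big\}.$$
The map $F_h$ is a $\gamma^h$-contraction, and (7) gives $\|F_h\theta^*-\theta^*\|\le2\gamma^h\xi$. Starting from zero, perform $\lceil H\log(H/\zeta)\rceil$ iterations of $F_h$. Evaluate each to accuracy $\zeta$, with total failure probability at most $\zeta/H$. On success,
$$\|\theta-\theta^*\|\le\zeta+G(2\gamma^h\xi+\zeta),\qquad\text{so}\qquad\|V_\theta-v^*\|\le2G\xi+2H\zeta.$$

The agent acts in blocks of $h$ steps. At position $j\in\{0,\dots,h-1\}$ of a block, it maximizes a sparse-sampling estimate of $r(s,a)+\gamma P_{s,a}\mathcal T^{h-1-j}V_\theta$. With failure probability $\zeta/(AH)$ per estimate, the expected shortfall at each step is at most $3\zeta$. A block that starts at $s$ and ends at $s'$ therefore satisfies
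$$\mathbb E\Big[\sum_{j<h}\gamma^jr_j+\gamma^hV_\theta(s')\Big]\ge(\mathcal T^hV_\theta)(s)-3h\zeta.$$

Replacing $V_\theta$ by $v^*$ on both sides costs at most $2\|V_\theta-v^*\|$. Sum over blocks with weights $1,\gamma^h,\gamma^{2h},\dots$, and stop sampling once the weight falls below $\zeta/H$. The loss is at most
$$4G^2\xi+O(H^2\zeta)\le\frac{16H^2\xi}{h^2}+\epsilon.$$
Only polynomially many sparse-sampling calls are made, which gives the sample bound.

**Part (b).** For each point $\theta$ of a grid of mesh $\zeta$ in $[0,H]^K$, form the controller of Section 4.1 from $\phi^\top\theta$. This is the greedy policy in type Q and sampled one-step lookahead in type V. One grid point satisfies $\|\phi^\top\theta-f^*\|\le2\xi+\zeta$. By the argument of Section B.4, its controller has loss at most $4H\xi+O(H\zeta)$.

Estimate the value of every controller at $s_0$ to accuracy $\zeta$ by truncated simulated rollouts, with total failure probability at most $\zeta/H$. By Hoeffding's inequality, this takes $\mathrm{poly}(K,A,H,1/\zeta)$ samples per controller. Running the controller with the best estimate gives loss at most $4H\xi+\epsilon$ and uses $(AH/\epsilon)^{O(K)}$ samples in total. ∎
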